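# Local Sparse Codes, Global Least Squares: A Cutoff for Diffusion over a Random Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Similarities Global Coding (LSGC) spreads a sparse code by a random walk whose weights are the sparse codes of the bases themselves. We ask what the code turns into. For $K$ random unit bases in dimension $d$, with $K$ at least a large power of $d$, it turns into the least-squares code. The change is abrupt and occurs after $\log(K/d)/\log\log K$ steps. No nonlinear kernel between well-separated inputs appears on the way. The reason is that the matrix of sparse codes of the bases is within $\Theta(1/\sqrt{\log K})$, in operator norm, of a multiple of the projector onto the row space of the dictionary. No equally sparse matrix attains a better order.

**Index Terms:** Sparse coding, diffusion kernel, least squares, random matrices, cutoff.

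## I. Introduction

### A. Coding Methods

Given a dictionary $B=[b_1,\dots,b_K]\in\mathbb R^{d\times K}$, sparse coding represents a point $x$ by

$$c(x)=\arg\min_c\ \tfrac12|x-Bc|^2+\lambda\|c\|_1, \tag{1}$$

where $|\cdot|$ is the Euclidean norm. For $\lambda=0$ we mean basis pursuit. The usual alternative [2] is the dense least-squares code $z(x)=B^\top(BB^\top)^{-1}x$.

Either coder can be applied to the dictionary itself. Coding each basis by the others with (1) gives the rows of a sparse matrix $R$, used in the $\ell^1$-graph [3] and in sparse subspace clustering [4]. Least squares gives the projector $\Pi=B^\top(BB^\top)^{-1}B$, the solution of noiseless low-rank representation [5]. The two matrices are regarded as complementary, and [6] combines their objectives.

Shaban, Rabiee and Najibi [1] introduced LSGC, whose sparse version propagates $c(x)$ along $R$. They relate its kernel to a diffusion kernel on the graph of the bases, with an error bound proved for Gaussian weights. They do not identify the kernel that the sparse weights produce.

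### B. What Does a Sparse Code Diffuse To?

The answer depends on the spectrum of the signed matrix $R$. The analyses of $R$ that we know, such as [6] and [7], concern its support and the size of individual codes.

The closest spectral results concern matrices with entries $f(\langle b_i,b_j\rangle)$. El Karoui [8] showed that smooth kernels linearize when $K$ is proportional to $d$. For sparse threshold kernels, Liu, Mohanty, Schramm and Yang [9] bound the fluctuation by the Euclidean norm of a row times $\log^4K$. Fernandez and Zhu [10] reduce this factor to $\sqrt{\log K}$.

These results do not answer our question, for two reasons.

1) **Dependence:** an entry of $R$ is not a function of two points. It is one coefficient of an optimization over the whole dictionary.

2) **No room for a logarithm:** the rows of $R$ have norm of order $1/\sqrt{\log K}$, while $\|\Pi\|=1$. Losing a factor $\sqrt{\log K}$ would lose the result.

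### C. Paper Contributions

We prove a norm bound without logarithmic loss for matrices whose rows depend on entire neighborhoods. We use it to show that $R$ is an order-optimal sparse approximation of a multiple of $\Pi$. We then determine the LSGC code, its kernel and its cutoff time.

The norm bound uses the trace method, with a walk encoding in the style of Füredi and Komlós [11], and the Hoeffding decomposition [12]. As in [9], long paths are controlled by operators on the sphere. The use of the inradius to bound the dual vector is familiar from [7].

Section II states the results and Section III concludes. The appendices contain the proofs. The results are asymptotic, and we report no experiments.

## II. Proposed Analysis

### A. LSGC with Sparse Codes

LSGC gives each basis a positive and a negative copy. It runs a symmetrized, normalized walk on the copies and then merges them. We merge by subtraction, which undoes the splitting. With $D$ diagonal and $D_j=\frac12\sum_k(|R_{jk}|+|R_{kj}|)$, the resulting code is

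$$c^t(x)=\Big(D^{-1/2}\,\frac{R+R^\top}{2}\,D^{-1/2}\Big)^{t-1}\tilde l(x),\qquad \tilde l_j=\frac{c_j}{\sqrt{\|c\|_1(D_j+|c_j|)}}. \tag{2}$$

Let the bases be independent and uniform on the unit sphere. Put $L=\log K$ and $\Phi(s)=\mathbb P(|\langle b_1,b_2\rangle|>s)$. Define $h$ by $\Phi(h)=d/K$, and let $\theta=1-\lambda/h$.

Fix $\kappa\in(0,1)$. Throughout, $d\to\infty$ and

$$d^A\le K\le \exp(d^{1/30}),\qquad 0\le\lambda\le(1-\kappa)h, \tag{3}$$

where $A=A(\kappa)$ is a sufficiently large constant. Implied constants may depend on $\kappa$, and "whp" means with probability tending to one. Here $h\sim\sqrt{2\log(K/d)/d}$, while for $\lambda\ge(1+\kappa)\sqrt{2L/d}$ the code of a random point vanishes whp. Thus (3) covers nearly all useful penalties.

### B. The Relation Matrix

Fix $\delta\in(0,\kappa/10]$ below a small absolute constant. The exponent $A$ is chosen afterwards, so that $d$ is a sufficiently small power of $K$. Set

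$$h_0=\sqrt{2L/d},\qquad \tau=\sqrt{1-\delta}\,h_0,\qquad p=e^{-d\tau^2/2}=K^{-1+\delta}.$$

Call two points *neighbors* if their inner product has modulus at least $\tau$. The first lemma describes a single code.

**Lemma 1.** *Let $x$ be uniform on the sphere, and let $c$ be its code over $K-1$ or $K$ independent bases. There is a number $\Lambda\asymp\sqrt{d/L}$, the same in both cases, such that with probability $1-O(K^{-5})$:*

*(i) $\operatorname{sign}(c_j)\langle b_j,x\rangle\ge\tau$ whenever $c_j\neq0$;*

*(ii) $\|c\|_\infty\le10\tau$, $\ |c|^2\le10/L$, $\ \|c\|_1\le1/\tau$, and $\big|\|c\|_1-\Lambda\big|\le10$.*

*Moreover, $\mathbb E|Bc-\theta x|^2=O(1/L)$.*

To treat new data together with the bases, add independent uniform *test points* $b_{K+1},\dots,b_{2K}$. Put $w_{ij}=p+\mathbf 1\{b_i,b_j\text{ are neighbors}\}$. Let $P_\ell$ be the degree-$\ell$ Gegenbauer polynomial of the sphere, with $P_\ell(1)=1$. Let $\varphi_\ell$ be a vector of spherical harmonics with $\langle\varphi_\ell(x),\varphi_\ell(y)\rangle=P_\ell(\langle x,y\rangle)$.

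**Lemma 2.** *Let $N$ be a $2K\times K$ matrix with $N_{ii}=0$, whose row $i$ is a function of $b_i$ and the bases. Let $1/d\le\sigma\le L$, and assume:*

*(a) $N$ is unchanged when one orthogonal map is applied to all points. Permuting the bases other than $b_i$ permutes the entries of row $i$.*

*(b) $|N_{ij}|\le w_{ij}$. For $k\ne i,j$, the entry $N_{ij}$ is unchanged when $b_k$ moves among the non-neighbors of $b_i$.*

*(c) $\sum_jN_{ij}^2\le\sigma^2$ and $|N_{ij}|\le\sigma/L^2$.*

*(d) $\mathbb E\big|\sum_jN_{ij}\varphi_\ell(b_j)\big|^2\le\sigma^2$ for all $i$ and all $\ell\ge0$.*

*Then $\|N\|=O(\sigma)$ whp.*

Each hypothesis concerns one row at a time, so Lemma 1 suffices to check them.

**Theorem 1.** *Under (3), whp*

$$\|R-\theta\Pi\|\asymp 1/\sqrt{\log K}.$$

*Moreover, whp every matrix $W$ with at most $d$ nonzero entries per row satisfies $\|W-\Pi\|=\Omega(1/\sqrt{\log K})$.*

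For basis pursuit $\theta=1$. On such data, sparse subspace clustering and low-rank representation therefore compute asymptotically the same operator.

### C. The Coding Vector and Its Kernel

Write $\cos(u,v)$ for the cosine of the angle between two vectors, and define

$$a_t(x)=\cos\big(c^t(x),z(x)\big),\qquad t_*=\frac{\log(K/d)}{\log\log K}.$$

**Theorem 2.** *Assume (3), fix $\varepsilon>0$, and let $1\le t=o(\log K)$. Let $x$ be uniform and independent of $B$. Then, in probability,*

$$a_t(x)\to0\ \text{ if } t\le(1-\varepsilon)t_*,\qquad a_t(x)\to1\ \text{ if } t\ge(1+\varepsilon)t_*.$$

*If $(x,y)$ is a uniformly random pair of unit vectors, independent of $B$, with $\langle x,y\rangle=\rho$ and $|\rho|\le1-\kappa$, then, in probability,*

$$\cos\big(c^t(x),c^t(y)\big)-a_t(x)\,a_t(y)\,\rho\to0.$$

Before the cutoff, even inputs with correlation $0.99$ receive asymptotically orthogonal codes. After it, the normalized LSGC kernel is the linear kernel.

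## III. Conclusion

On a large isotropic dictionary, diffusion converts the $\ell^1$ code into the $\ell^2$ code at a sharply defined time. This does not conflict with the gains reported in [1], where the bases are learned from structured data. It suggests that those gains come from that structure.

The exponent $A$ is large and we have not optimized it. We leave open whether $\|R-\theta\Pi\|\asymp1/\sqrt{\log(K/d)}$ holds down to $K$ proportional to $d$.

## Appendix A: Proof of Lemma 1

All proofs assume $\lambda>0$ and are uniform in $\lambda$. The case $\lambda=0$ follows by letting $\lambda\downarrow0$ for fixed $d$ and $K$. Put $\mu=4h_0$.

For uniform $b$, a unit vector $u$ and $s,v\ge0$, we use the standard estimates

$$\mathbb P(\langle b,u\rangle\ge s)\le e^{-ds^2/2},\qquad \Phi(s+v)\le e^{-(d-3)sv}\Phi(s). \tag{4}$$

The second holds because the density of $\langle b,u\rangle$ is proportional to $(1-s^2)^{(d-3)/2}$. Also $\Phi(s)=e^{-(1+o(1))ds^2/2}$ for $s\asymp h_0$, so $h_0/2\le h\le h_0$.

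Almost surely the bases are in general position. Then (1) has a unique solution, supported on linearly independent bases [13], and it is continuous and piecewise affine in $x$. It is characterized by a dual vector $\nu$:

$$x-Bc=\lambda\nu,\qquad |\langle b_j,\nu\rangle|\le1,\qquad \langle b_j,\nu\rangle=\operatorname{sign}(c_j)\ \text{ if }c_j\ne0.$$

In particular $|Bc|\le|x|$. We need three consequences.

- **Sign invariance.** If $c'$ has the same signs as $c$, then $\lambda\nu+Bc'$ has code $c'$ and dual vector $\nu$.
- **Deletion.** Let $\nu^{(j)}$ be the dual vector without $b_j$. Then $c_j\ne0$ exactly when $|\langle b_j,\nu^{(j)}\rangle|>1$, and the signs agree. Indeed, minimizing out the other coefficients leaves $\lambda|c_j|$ plus a convex function with derivative $-\lambda\langle b_j,\nu^{(j)}\rangle$ at zero.
- **Alignment.** For $a\ge\lambda$,

$$|x-a\nu|^2\le(a^2|\nu|^2-|x|^2)_++2\sum_j|c_j|\,(|\langle b_j,x\rangle|-a)_+. \tag{5}$$

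Inequality (5) follows, with $q=\lambda/a$, from the identity
$$\langle x-a\nu,Bc\rangle=\tfrac{1+q}2|x-a\nu|^2+\tfrac{1-q}2(|x|^2-a^2|\nu|^2).$$

**1) Locality.** Let $\zeta=\delta^2/1000$. Let $\mathcal E$ be the event that $|\langle b_j,b_k\rangle|\le\mu$ for all $j\ne k$, and that $\max_j|\langle b_j,u\rangle|\ge(1-\zeta)h_0$ for every unit $u$. Then $\mathbb P(\mathcal E^c)=O(K^{-10})$. For the second condition, use a $1/d$-net of size $(3d)^d$ and $K\Phi((1-\zeta/2)h_0)\ge K^{\zeta/2}\ge d^2$.

Fix $x$ in the shell $\big||x|-1\big|\le d^{-1/4}$. On $\mathcal E$,

$$|\nu|\le\frac1{(1-\zeta)h_0},\qquad \|c\|_1=\langle\nu,Bc\rangle\le\frac1\tau,\qquad |c_j|\le|x|+\mu\|c\|_1=O(1).$$

With probability $1-O(K^{-10})$, all $|\langle b_j,x\rangle|$ are at most $\mu$, and at most $L$ of them exceed $h_0$, since the expected number is at most 3. Then (5) gives $|x-h_0\nu|^2\le3\zeta$.

The same bound holds for $\nu^{(j)}$, which is independent of $b_j$. By (4), $|\langle b_j,x-h_0\nu^{(j)}\rangle|\le3h_0\sqrt{3\zeta}<h_0-\tau$, except with probability $O(K^{-9})$. The deletion property now gives (i), with failure probability $O(K^{-8})$.

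**2) Coefficient sizes for Gaussian input.** Fix $B\in\mathcal E$ and let $\gamma=\mathcal N(0,I/d)$. Let $\mathcal G$ be the set of points of the shell that satisfy (i). Averaged over $B$, $\gamma(\mathcal G^c)$ is $O(K^{-8})$.

For $s\ge0$, translation by $-\tau b_j$ maps $\mathcal G\cap\{c_j>s+\tau\}$ into $\{c_j>s\}$ and lowers $|x|^2$ by at least $\tau^2$. Hence

$$\gamma(c_j>s+\tau)\le p\,\gamma(c_j>s)+\gamma(\mathcal G^c).$$

Iterate ten times and sum over indices and signs. The average of $\gamma(\|c\|_\infty>10\tau)$ is then $O(K^{-7})$.

Now consider the part of $\mathcal G$ where $\|c\|_\infty\le10\tau$ and $|c|^2>10/L$. Here $|c|^2\le\|c\|_\infty\|c\|_1\le10$. With $\eta=d^{-1/4}$, keep $\nu$ and replace each $c_j$ by $c_j(1-\eta|c_j|)$. By sign invariance, the resulting map $x\mapsto x'$ is injective. Its Jacobian is $\prod_j(1-2\eta|c_j|)\ge e^{-4\eta/\tau}$, and

$$|x'|^2\le|x|^2-2\eta\tau|c|^2+\eta^2(100\tau^2+10\mu)|c|^2\le|x|^2-\eta\tau|c|^2.$$

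Since $d\tau^2\ge L$, the Gaussian density grows by a factor of at least $e^{5\eta/\tau}$. This part therefore has measure at most $e^{-\eta/\tau}\le K^{-10}$.

**3) Return to the sphere.** Let $\mathcal S$ be the set of unit vectors that satisfy (i) but violate one of the first two bounds in (ii). On $\mathcal S$ we have $\langle x,Bc\rangle\ge\tau\|c\|_1\ge1/d$.

Map $(x,s)\in\mathcal S\times[1,1+1/d]$ to $\lambda\nu+sBc$. The image has code $sc$, so it violates the same bound. The map is injective: the image determines $\nu$ and the direction of $c$, and $|\lambda\nu+sBc|$ is strictly increasing in $s>0$. Its Jacobian is $s^{k-1}\langle x,Bc\rangle\ge1/d$, where $k$ is the support size.

The Gaussian density at the image is at least $e^{-2}$ times its value on the unit sphere, and the density of $|x|$ under $\gamma$ exceeds 1 at radius 1. So the uniform measure of $\mathcal S$ is at most $e^2d^2$ times the Gaussian measure of the violations. On average this is $O(K^{-6})$.

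**4) The residual.** We have $Bc-\theta x=(\lambda/h)(x-h\nu)$. This vector has norm at most 2, so the exceptional events above are negligible. Apply (5) with $a=h$. By (4),

$$\mathbb E\sum_j(|\langle b_j,x\rangle|-h)_+^2\le\frac{2K\Phi(h)}{(d-3)^2h^2}=O(1/L).$$

By Cauchy–Schwarz and $|c|^2\le10/L$, the sum in (5) contributes $O(1/L)$.

For the other term, put $s=1/|\nu|$. An additional independent basis would receive a nonzero coefficient with probability $\mathbb E\Phi(s)$. By exchangeability this is at most $d/K=\Phi(h)$. On $\mathcal E$ we have $s\ge\tau$, and (4) gives $\Phi(s)\ge(d-3)\tau(h-s)_+\Phi(h)$. Therefore

$$\mathbb E\,\mathbf 1_{\mathcal E}(h^2|\nu|^2-1)_+\le\frac{2h}{\tau^2}\cdot\frac1{(d-3)\tau}=O(1/L).$$

**5) The $\ell^1$ norm.** On each affine piece, the gradient of $\|c(x)\|_1$ is the projection of $\nu$ onto the span of the active bases. So on $\mathcal E$ this function is $1/\tau$-Lipschitz. By concentration on the sphere, it is within 8 of its mean over $x$, except with probability $K^{-10}$.

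Let $\hat c(x)$ be the *local code*, computed from the neighbors of $x$ only. Under (i), $\hat c=c$. Put $f=\min(\|\hat c\|_1,1/\tau)$ and let $\Lambda=\mathbb Ef$ for $K$ bases. Replacing or deleting a basis changes $\mathbb E_xf$ by at most $4p/\tau$. McDiarmid's inequality gives $\mathbb E_xf=\Lambda+o(1)$. Step 1 and Markov's inequality give $\mathbb E_x\|c\|_1=\mathbb E_xf+o(1)$. Both hold with probability $1-O(K^{-7})$.

Finally, $\Lambda\le1/\tau$, and Step 4 gives $\theta-o(1)\le\langle x,Bc\rangle\le\mu\|c\|_1$ whp. Since $\theta\ge\kappa$, we get $\Lambda\asymp\sqrt{d/L}$. ∎

## Appendix B: Proof of Lemma 2

Constants in this appendix are absolute. Call points *almost orthogonal* if their pairwise inner products have modulus at most $d^{-1/4}$.

A common neighbor $b$ of $r\le L^4$ such points $b_i$ satisfies $\langle b,\sum\pm b_i\rangle\ge r\tau$ for some signs, and $|\sum\pm b_i|^2\le r(1+rd^{-1/4})$. By (4), this has probability at most $(3p)^r$. Write $\mathbb E_k$ for integration over $b_k$. Expanding the product gives

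$$\mathbb E_k\prod_iw_{ik}\le(4p)^r. \tag{6}$$

Any $2L^4$ independent points are almost orthogonal except with probability $e^{-\sqrt d/3}$. Exposing vertices one at a time, we obtain for every simple graph with $e\le L^4$ edges

$$\mathbb E\prod_{\text{edges }ij}w_{ij}\le2(4p)^e. \tag{7}$$

**1) Walks.** For a uniformly random $I\subset[2K]$, the matrix $(N_{ij}\mathbf 1_{i\in I}\mathbf 1_{j\notin I})$ has mean $N/4$. Let $m=\lceil L\rceil$. By Jensen's and Markov's inequalities, it suffices to prove for each $I$ that

$$\sum\mathbb E\prod_{s=1}^mN_{i_sj_s}N_{i_sj_{s+1}}\le K(C\sigma)^{2m}. \tag{8}$$

The sum is over closed walks ($j_{m+1}=j_1$) with *rows* $i_s\in I$ and *columns* $j_s\in[K]\setminus I$.

A walk traces a simple bipartite graph $H$, rooted at $j_1$, with edge multiplicities $m_{ij}$. Put $n=\sum(m_{ij}-2)_+$. For each row $i$, define

$$F_i=\prod_{j:\,ij\in H}N_{ij}^{m_{ij}},\qquad \omega_i=\prod_{j:\,ij\in H}\frac2K\,\sigma^{m_{ij}}L^{-2(m_{ij}-2)_+}.$$

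**2) Diagrams.** Let $\mathcal A_i$ consist of the indices in $[K]$ other than $i$ and those joined to $i$ in $H$. The Hoeffding decomposition is

$$F_i=\sum_{S\subset\mathcal A_i}F_{i,S},\qquad F_{i,S}=\prod_{k\in S}(1-\mathbb E_k)\prod_{k\in\mathcal A_i\setminus S}\mathbb E_k\ F_i.$$

Suppose $f$ is constant in $b_k$ on the non-neighbors of $b_i$, and $|f|\le f_0$ with $f_0$ independent of $b_k$. Then

$$|(1-\mathbb E_k)f|\le4f_0w_{ik}. \tag{9}$$

Since $|F_i|\le1$, assumption (b) gives $|F_{i,S}|\le\prod_{k\in S}4w_{ik}$.

A *diagram* is a walk together with a set $S_i$ for each row. Its value is $\mathbb E\prod_iF_{i,S_i}$. Indices in $\bigcup S_i$ that are not in $H$ are *outer*. If an outer index belongs to only one $S_i$, integrating over it gives zero, so we omit such diagrams.

We may also discard diagrams with more than $L^2$ outer indices. Before expanding, insert the indicator that the points of $H$ are almost orthogonal. For a fixed walk, (6) bounds the total contribution of diagrams with $v$ outer indices by

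$$9^{2m^2}\Big(K\sum_{r\ge2}\binom mr(16p)^r\Big)^v\le9^{2m^2}K^{-v/2}.$$

There are $e^{O(L^2)}$ walks, so $v>L^2$ contributes $e^{-\Omega(L^3)}$. The remaining diagrams number $e^{O(L^3)}$, and their integrands are at most $e^{O(L^3)}$. Inserting the indicator and then removing it from these diagrams costs $e^{O(L^3)-\sqrt d/3}$. Both errors are $o(\sigma^{2m})$.

**3) Pendant trees.** Add to $H$ the *extra edges* $ik$, $k\in S_i$, obtaining a connected simple graph $\Gamma$. Let $g=e(\Gamma)-v(\Gamma)+1$ be its number of independent cycles. Each outer vertex has at least two extra edges. Hence there are at most $2g$ extra edges, and each lies on a cycle.

The *core* is obtained by repeatedly deleting leaves other than the root. Deleted edges are bridges of $H$, so they have even multiplicity.

Condition on $b_i$ and on at most $L^3$ bases. For any set $J$ of at most $m$ other columns, exchangeability and (c) give

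$$\mathbb E\Big[\prod_{j\in J}N_{ij}^2\ \Big|\ \cdots\Big]\le(2\sigma^2/K)^{|J|}. \tag{10}$$

Integrate the deleted vertices, starting from the leaves. A deleted row and its child columns yield a rotation-invariant function of the parent column. This is the constant $\mathbb EF_i$, of modulus at most $\omega_i$ by (10) and (c).

For a core row, let $G_i$ be $F_{i,S_i}$ integrated over its deleted columns. On its core edges in $H$, use $|N_{ij}|^{m_{ij}}\le w_{ij}(\sigma/L^2)^{m_{ij}-1}$. Then (10), followed by (9), gives

$$|G_i|\le\omega_i\prod_{j:\ ij\in H,\ j\text{ in the core}}(Kd\,w_{ij})\ \prod_{k\in S_i}4w_{ik}. \tag{11}$$

**4) Long paths.** Mark the root, the core vertices of core degree at least three, and the endpoints of extra edges. In the core, $\sum(\deg-2)=2g-2$. So the first two kinds have total degree at most $6g$, and all marked vertices have total degree at most $14g$. The core thus splits into at most $7g$ paths, possibly closed, with marked ends and unmarked interiors.

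An unmarked core row $i$ has $S_i=\emptyset$ and exactly two core columns $j,k$. Integrating over $b_i$ gives a rotation-invariant kernel $T_i(b_j,b_k)=\mathbb E[F_i\mid b_j,b_k]$. We claim that, as an operator on the sphere,

$$\|T_i\|\le5\omega_i,\qquad \|T_i\|_{\rm HS}\le K^{5\delta}\omega_i. \tag{12}$$

The second bound follows from (11) and from (7) for a 4-cycle.

For the first, the Funk–Hecke formula [14] gives the eigenvalues $\mathbb E[F_iP_\ell(\langle b_j,b_k\rangle)]$. By (a), we may average over all distinct labels for the $r$ columns of row $i$. There are at least $(K/2)^r$ choices. Fix the set $J$ of labels of the deleted columns, and put $V=|\sum_jN_{ij}\varphi_\ell(b_j)|/\sigma$. By (c), for every integer $a\ge1$,

$$\Big|\sum_{j\notin J}N_{ij}^a\varphi_\ell(b_j)\Big|\le(1+V)\,\sigma^aL^{-2(a-2)_+}.$$

The sum over $j\ne k$ outside $J$ is the inner product of two such vectors, minus the diagonal terms. By (c), the diagonal terms obey the product of the two bounds without the factors $1+V$. Summing over the labels in $J$ with (c), the eigenvalue has modulus at most $\omega_i\mathbb E[(1+V)^2+1]$. By (d), this is at most $5\omega_i$.

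Every section of a rotation-invariant kernel has mean square equal to its squared Hilbert–Schmidt norm. So the kernel of a product of two or more $T_i$ is bounded everywhere by $K^{10\delta}\prod5\omega_i$: use the second bound of (12) at the two ends and the first in between.

Apply this to each path with at least two unmarked rows. At most four edges of any path remain, so at most $28g$ remain in total, including all extra edges. Bound the remaining rows by (11) and integrate with (7), using $w^2\le2w$ if an extra edge occurs twice. Each remaining edge of $H$ contributes $K^{O(\delta)}$, and each extra edge contributes $K^{-1+O(\delta)}$. The value of the diagram therefore has modulus at most

$$C^m\sigma^{2m}L^{-2n}K^{-e(\Gamma)+O(\delta g)}. \tag{13}$$

**5) Counting.** Fix $g$ and $n$. Up to labels, $H$ is specified by its plane tree of first visits and at most $g$ further edges. This gives $C^mL^{O(g)}$ choices. Given $H$, describe each step of the walk as one of the following:

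- a move to the next unvisited child;
- a move to the parent;
- a move along the non-parent core edge, from a non-root vertex of degree two in the core of $H$;
- another move, whose destination is recorded.

A move of the last type either traverses an edge for at least the third time, or uses one of the at most $6g$ core edges at the root or at a vertex of core degree at least three. So there are at most $n+12g$ such moves.

The sets $S_i$ add $L^{O(g)}$ choices, and the labels add at most $2^{2m}K^{v(\Gamma)}$. By (13), the sum in (8) is at most

$$K(C\sigma)^{2m}\sum_{n,g\ge0}(2m/L^2)^nK^{-g+O(\delta g)}.$$

For $\delta$ below an absolute constant, the double sum is bounded. ∎

## Appendix C: Proof of Theorem 1

Let $X$ and $Z$ be the $K\times K$ matrices whose rows are the sparse and least-squares codes of the test points. For a matrix, $|X|$ denotes the entrywise modulus. We prove that whp

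$$\|R-\theta\Pi\|+\|X-\theta Z\|=O(L^{-1/2}), \tag{14}$$

$$\big\||R|-\tfrac\Lambda K\mathbf 1\mathbf 1^\top\big\|+\big\||X|-\tfrac\Lambda K\mathbf 1\mathbf 1^\top\big\|=O(1). \tag{15}$$

Let $\hat c_i$ be the local code of $b_i$ over the bases other than itself, taking the minimizer of least norm in case of ties. Let $\chi_i$ indicate that $\hat c_i$ satisfies Lemma 1(ii). Whp every $\chi_i$ equals 1 and every local code equals the true code. For $j\neq i$, define

$$N_{ij}=\chi_i\Big(\hat c_{ij}-\theta\frac dK\langle b_i,b_j\rangle\Big),\qquad N'_{ij}=\chi_i\Big(|\hat c_{ij}|-\frac\Lambda K\Big).$$

Conditions (a)–(c) hold with $\sigma=C/\sqrt L$ for $N$ and $\sigma=C$ for $N'$. In checking (d), the exceptional events of Appendix A are negligible, because the rows have $\ell^1$ norm $O(d)$.

Replacing $b_j$ by $-b_j$ changes the sign of $N_{ij}$, preserves the rest of row $i$, and preserves row $i$ of $N'$. So the cross terms in (d) vanish for $N$ when $\ell$ is even, and for $N'$ when $\ell$ is odd. In those cases (c) suffices.

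In the other cases, given $b_i$, the centering terms contribute a vector with variance $O(d/K)$. Its mean is zero for $\ell\ge2$. For $N$ with $\ell=1$ the mean is $\theta b_i+O(1/K)$, and for $N'$ with $\ell=0$ it is $\Lambda+o(1)$. Lemma 1 settles these two cases.

For higher degrees, use Laplace's formula $P_\ell(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,\xi)^\ell$, where $\xi$ is a coordinate of a uniform point on $S^{d-2}$ [14]. It gives $|P_\ell(s)|=O(\mu^k)$ for $|s|\le\mu$, $\ell\ge k$ and $k\in\{2,3\}$. Hence

$$\chi_i\Big|\sum_j\pm\hat c_{ij}\varphi_\ell(b_j)\Big|^2\le10/L+O(\mu^k/\tau^2).$$

Take $k=3$ for $N$ and $k=2$ for $N'$. This completes (d), so Lemma 2 applies to both matrices.

Since $\mathbb E\|\frac dKBB^\top-I\|_F^2\le d^2/K$, whp

$$\tfrac dKBB^\top=I+O(K^{-1/3}), \tag{16}$$

and likewise for the test points. The centering matrix of $N$ is therefore within $O(K^{-1/3})$ of $\theta\Pi$ stacked on $\theta Z$. This proves (14) and (15).

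For the lower bound, let $s=\|W-\Pi\|$. By (16), on $\mathcal E$ we have $\Pi_{ii}\le2d/K$, and $|\Pi_{ij}|\le2\mu d/K$ for $i\ne j$. Each row of $W$ has norm at most $s+2\sqrt{d/K}$ and at most $d$ nonzero entries. Thus

$$d(1-s)\le\operatorname{tr}(W\Pi)\le2d\,(1+\mu\sqrt d)\big(s+2\sqrt{d/K}\big).$$

As $\mu\sqrt d\asymp\sqrt L$, this gives $s=\Omega(L^{-1/2})$. It applies in particular to $W=R/\theta$. ∎

## Appendix D: Proof of Theorem 2

Matrix errors below are in operator norm and hold whp. Put

$$\Delta=(D/\Lambda)^{-1/2},\qquad M=\Delta\frac{R+R^\top}2\Delta,\qquad u_j(x)=c_j\sqrt{\frac{\Lambda}{D_j+|c_j|}}.$$

By (2), $c^t(x)$ is a positive multiple of $M^{t-1}u(x)$. By exchangeability, a property that whp holds for all but $o(K)$ test points holds whp for $x$.

**1) Degrees.** The row sums of $|R|$ are $\Lambda+O(1)$. By (15), the vector of column sums is within $O(\sqrt K)$ of $\Lambda\mathbf 1$. Hence

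$$\Delta_j\le2,\qquad \frac1K\sum_j(\Delta_j-1)^2=O(L/d). \tag{17}$$

By Chebyshev's inequality, $\frac1K\sum b_j^{\otimes4}$ is within $K^{-1/3}$ of its mean. So $\frac1K\sum\langle b_j,v\rangle^4\le4/d^2$ for every unit $v$. Cauchy–Schwarz, (16) and (17) now give $\|(\Delta-I)\Pi\|=O((L/d)^{1/4})=O(1/L)$.

**2) Spectrum.** The matrix $\frac dK\sum_{i\le K}b_i(B\hat c_i)^\top$ equals $\frac dKBRB^\top$ whp. By rotation invariance, its mean is $\theta'I$ for some number $\theta'$.

Each term has Frobenius norm at most $d/K$. Resampling a basis changes only its own term and those of its old and new neighbors. The Efron–Stein inequality bounds the total variance by $O(d^2Kp^2)$. Hence $\Pi R\Pi=\theta'\Pi+O(K^{-1/3})$. With (14) and Step 1,

$$M=\theta\Pi+O(L^{-1/2}),\qquad \Pi M\Pi=\theta'\Pi+O(1/L).$$

In particular $\theta'=\theta+o(1)$.

Let $Q$ project onto the top $d$ eigenvectors of $M$. By the Weyl and Davis–Kahan inequalities, the other eigenvalues are $O(L^{-1/2})$ and $\|Q-\Pi\|=O(L^{-1/2})$. A top unit eigenvector $v$ with eigenvalue $\xi$ satisfies

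$$\xi\,\Pi v=\Pi M\Pi v+\Pi M(I-\Pi)v=\theta'\Pi v+O(1/L).$$

So all top $d$ eigenvalues equal $\theta'+O(1/L)$.

**3) The two parts of the code.** Let $U$ have the vectors $u$ of the test points as rows. Entrywise, $|U-X\Delta|\le O(\tau/\Lambda)|X|$. By (14), (15), Step 1 and $Z=Z\Pi$, we get $U=\theta Z+O(L^{-1/2})$.

The matrix $UQ-\theta Z$ has norm $O(L^{-1/2})$ and rank at most $2d$, so its squared Frobenius norm is $O(d/L)$. Every row of $Z$ has squared norm $(1+o(1))d/K$. Thus $Qu=\theta z+o(|z|)$ whp. Write $T=(I-Q)M^{t-1}$. For $t=o(L)$,

$$QM^{t-1}u=\theta'^{\,t-1}\big(\theta z+o(|z|)\big),\qquad \|T\|\le(C/\sqrt L)^{t-1},\qquad |u|\le C/\sqrt L. \tag{18}$$

**4) A lower bound on the norm.** By (7), the expected number of 4-cycles of neighbors through $x$ is $O(K^3p^4)=o(1)$. So whp each coordinate of $Mu$ has at most one nonzero term. By Lemma 1(i), $R_{jk}$ and $R_{kj}$ never have opposite signs. At most $d^2$ pairs have $c_jR_{jk}\ne0$, so Cauchy–Schwarz gives

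$$|Mu|\ge\frac1{4d}\sum_{j,k}|c_j|\,\Delta_j^2\,|R_{jk}|\,\Delta_k.$$

For a test point, this sum is a coordinate of $|X|\Delta^2|R|\Delta\mathbf 1$. By (15) and (17), each of $|X|/\Lambda$, $|R|/\Lambda$ and $\Delta$ has bounded norm and moves $\mathbf 1$ by $o(\sqrt K)$. So all but $o(K)$ coordinates exceed $\Lambda^2/2$, and $|Mu|=\Omega(1/L)$ whp.

Since $M$ is symmetric, $s\mapsto|M^su|$ is log-convex. Also $|u|\ge|Mu|/2$. For some constant $c_0>0$ and all $t\ge1$, it follows that

$$|M^{t-1}u|\ge(c_0/\sqrt L)^{t+1}. \tag{19}$$

**5) The cutoff.** Note that $|z|\sim\sqrt{d/K}=L^{-t_*/2}$.

If $t\le(1-\varepsilon)t_*$, then (18) and (19) give

$$\frac{|QM^{t-1}u|}{|M^{t-1}u|}\le C^{t_*}L^{(1-\varepsilon t_*)/2}\to0.$$

Since $z=\Pi z$ and $\|Q-\Pi\|\to0$, we obtain $a_t(x)\to0$.

If $t\ge(1+\varepsilon)t_*$, then

$$\frac{|Tu|}{|QM^{t-1}u|}\le C^tL^{-(t-t_*)/2}\to0,$$

and (18) gives $a_t(x)\to1$.

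**6) The kernel.** Let $v(x)=c^t(x)/|c^t(x)|$. By (18), $Qv(x)=a_t(x)z(x)/|z(x)|+o(1)$. With (16), this gives $\langle Qv(x),Qv(y)\rangle=a_t(x)a_t(y)\rho+o(1)$. The remaining part of $\langle v(x),v(y)\rangle$ is

$$\frac{\langle Tv(x),u(y)\rangle}{|M^{t-1}u(y)|}. \tag{20}$$

Let $u^\circ(y)=u(y)$ if this vector has norm at most 1 and is supported on neighbors of $y$, and let $u^\circ(y)=0$ otherwise. The two agree whp. Put $\Sigma=\mathbb E[u^\circ(y)u^\circ(y)^\top\mid B,x]$, and let $y'$ be a conditionally independent copy of $y$. Then

$$\mathbb E\|\Sigma\|_F^2=\mathbb E\langle u^\circ(y),u^\circ(y')\rangle^2\le\mathbb P(\text{some basis is a neighbor of both }y\text{ and }y').$$

The inner product $\langle y,y'\rangle$ concentrates at $\rho^2$, so $|y\pm y'|^2\le4-\kappa$ except with probability $e^{-\Omega(d)}$. A common neighbor $b$ satisfies $|\langle b,y\pm y'\rangle|\ge2\tau$ for one of the signs. By (4) and $\delta\le\kappa/10$, the last probability is at most $4Kp^{1+\kappa/4}+e^{-\Omega(d)}=O(K^{-\kappa/8})$.

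Hence $\|\Sigma\|\le K^{-\kappa/20}$ whp. By Markov's inequality, the numerator of (20) has modulus at most $K^{-\kappa/50}\|T\|$ whp. Finally, (18) and (19) give $\|T\|/|M^{t-1}u(y)|\le LC^t=K^{o(1)}$. So (20) tends to zero in probability. ∎
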